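# Exact maximum likelihood by SAEM-PMCMC for stochastic differential mixed-effects models with unknown volatility: a sharp condition on the refinement of the Euler grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum likelihood estimation in mixed models driven by a stochastic differential equation (SDE) with unknown transition density. The Stochastic Approximation EM (SAEM) algorithm, with step sizes $\alpha_m$, is combined with Particle Markov Chain Monte Carlo (PMCMC) on an Euler grid that is refined during the run, with $r_m$ steps between observations. The number of particles is fixed, the sufficient statistics may be unbounded, the diffusion may be degenerate, and the volatility is estimated. For stable runs, regular schedules and nondegenerate stationary points, we prove a dichotomy. If $\sum\alpha_m/r_m=\infty$, the estimates converge almost surely to a local maximum of the exact likelihood. If $\sum\alpha_m/r_m<\infty$, they almost surely stay away from all its stationary points. A modified volatility statistic removes this condition and allows a general dependence of the SDE on the parameter.

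**Keywords.** Mixed models, Stochastic differential equations, SAEM algorithm, PMCMC, Euler scheme, Volatility estimation

## 1. Introduction

An SDE mixed model separates three sources of variability in longitudinal data: differences between individuals, random fluctuations of each trajectory, and measurement error. Its likelihood integrates over the random effects and the hidden paths. In general these paths can only be simulated approximately, so an estimation algorithm has to remove both a Monte Carlo error and a discretization error.

Donnet and Samson (2011) combine the SAEM algorithm of Delyon et al. (1999) with the PMCMC sampler of Andrieu et al. (2010). When the transition density is unknown, their result for this combination concerns the likelihood of a fixed Euler model. They reach the stationary points of the exact likelihood only with another algorithm, which they do not recommend in practice (their Theorem 2). That theorem requires a known volatility, a number of particles tending to infinity, and bounded sufficient statistics. They leave open the convergence of SAEM-PMCMC to the exact maximum likelihood. For the volatility they point to the obstruction of Roberts and Stramer (2001): a finely imputed path nearly determines the volatility that generated it.

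Later work on SAEM has weakened some of these requirements. For a fixed state space model, Andrieu and Vihola (2014) treat a particle Metropolis-Hastings kernel on a noncompact space, using random step sizes and expanding projections. Lindholm and Lindsten (2018) treat particle Gibbs with a fixed number of particles on a compact space. Allassonnière and Chevallier (2021) and Gruffaz et al. (2024) allow a biased simulation step. In these works the complete-data model stays fixed. Under grid refinement it changes, and its information about the volatility diverges.

Discretization error can also be removed by exact simulation, when that is available (Beskos et al., 2006), or by randomizing the grid. Heng et al. (2021) and Awadelkarim et al. (2023) justify randomization for a known diffusion coefficient. Alvarez and Jasra (2025) allow an unknown one, and build an unbiased estimator with finite variance from coupled runs on fixed grids. They assume uniform ellipticity, a unique maximizer, and particle weights bounded above and away from zero.

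We show that a single run of SAEM-PMCMC on a refining grid reaches a local maximum of the exact likelihood, volatility included. The numbers of particles and of PMCMC steps per iteration are arbitrary and fixed. We need no ellipticity, no bound on the statistics, no lower bound on the weights and no uniqueness of the maximizer. For the ordinary EM update of the volatility we determine exactly how fast the grid may be refined: the condition $\sum\alpha_m/r_m=\infty$ is necessary and sufficient. To our knowledge, neither direction was known.

Section 2 describes the model and Section 3 the algorithm. The results are stated in Section 4 and discussed in Section 5. The proofs are in the Appendix.

## 2. Stochastic differential mixed model

### 2.1. Model and notation

Individual $i=1,\dots,n$ is observed at times $t_{i0}<\dots<t_{iJ}$, with $J\ge1$. The data $y_i=(y_{ij})_j$ are fixed throughout. Individuals are independent, and

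$$y_{ij}\mid X_i\sim g(\cdot\mid X_{ij};\sigma)\quad\text{independently in }j,\qquad \phi_i\sim p(\cdot\,;\beta),$$

$$dX_{it}=a(X_{it},t,\phi_i,\gamma)\,dt+b(X_{it},t,\phi_i,\gamma)\,dB_{it},\qquad X_{i0}\sim\pi_0(\cdot\mid\phi_i).$$

Here $X_{ij}$ is the state at time $t_{ij}$, and it may be a vector. The Brownian motion $B_i$ has dimension $d$ and is independent of $(\phi_i,X_{i0})$. The parameter is $\theta=(\vartheta,\gamma)$, where $\vartheta=(\beta,\sigma)$ ranges over an open set and $\gamma$ over an open convex set $\Gamma$. A prime on a vector or a matrix denotes transposition.

### 2.2. Exact and approximate likelihoods

The normalized exact log-likelihood and its stationary set are

$$\ell(\theta)=\frac1n\sum_i\log L_i(\theta),\qquad L_i(\theta)=\mathbb E_\theta\prod_{j=0}^Jg(y_{ij}\mid X_{ij};\sigma),\qquad \mathcal L=\{\partial_\theta\ell=0\}.$$

Divide each observation interval into $r$ equal parts. For consecutive grid points $t<t^+$, the Euler scheme is

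$$X^r_{t^+}=X^r_t+(t^+-t)\,a(X^r_t,t,\phi,\gamma)+\sqrt{t^+-t}\;b(X^r_t,t,\phi,\gamma)\,U_t .$$

The innovations of one individual form a standard Gaussian vector $U$ of dimension $D_r=Jdr$. Replacing $X$ by $X^r$ defines $L_i^r$, $\ell_r$ and the conditional expectations $\mathbb E_{\theta,r}[\,\cdot\mid y_i]$.

## 3. SDE with unknown volatility: estimation method

### 3.1. Assumptions and statistics

For $\vartheta$ we make the usual exponential family assumption.

**(M1)** There are $C^3$ functions $\psi,\nu$ and statistics $S_i$ such that
$$p(\phi;\beta)\prod_jg(y_{ij}\mid x_j;\sigma)=c_i(\phi,x_{0:J})\exp\{-\psi(\vartheta)+\langle S_i(\phi,x_{0:J}),\nu(\vartheta)\rangle\}.$$
For $s$ in an open convex set $\mathcal S$, the function $-\psi+\langle s,\nu\rangle$ has a maximizer $\hat\vartheta(s)$, of class $C^2$ in $s$. Its Hessian at this point, denoted $-I(s)$, is negative definite.

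Fix a function $\Xi(\phi)\ge e$. Call a function *moderate* if it is bounded by $C(\Xi(\phi)+|x|)^C$, with $C$ locally uniform in $\theta$. The next assumption is used with $q=2$ or $q=3$.

**(M2$_q$)** Locally uniformly in $\theta$, the following hold.

1. $\Xi(\phi_i)$ and $X_{i0}$ have bounded moments of every order.
2. $a$ and $b$ are $C^q$ in $(x,\gamma)$. These functions, their derivatives up to order $q$, and their $1/2$-Hölder constants in $t$ are moderate. Moreover $|\partial_xa|+|\partial_xb|^2\le C\log\Xi(\phi)$.
3. $p>0$ and $0<g(y_{ij}\mid x;\sigma)\le C$. The functions $\log p$ and $\log g$ are $C^q$ in $\beta$ and in $(x,\sigma)$ respectively, with moderate derivatives of orders $1$ to $q$.
4. $S_i$ is $C^{q-1}$ in $x_{0:J}$, and is moderate together with these derivatives.

For example, take Gaussian random effects, and additive Gaussian errors on a smooth function of the state with polynomially bounded derivatives. Then (M1), items 3 and 4, and the moment condition on $\Xi$ hold with $\Xi(\phi)=e^{1+|\phi|}$. The Lipschitz constant of the drift may then grow linearly in $\phi$.

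We consider two statistics $T_i$ for $\gamma$.

**(QV) Quadratic variation.** Suppose that $\Gamma=(0,\infty)$, that $a$ does not depend on $\gamma$, and that $b=\sqrt\gamma\,b_0(x,t,\phi)$. Set
$$T_i=\gamma|U|^2/D_r .$$
This is the complete-data maximum likelihood estimate of $\gamma$ when $\sqrt\gamma\,U$ is latent. If $b_0$ is invertible, it is the normalized quadratic variation of the Euler residuals. It therefore gives the ordinary EM update.

**(PD) Pathwise derivative.** Let $\Gamma$ be a Euclidean space, and let $a$ and $b$ depend on $\gamma$ in any way allowed by (M2$_q$). Set
$$T_i=\gamma+\sum_j(\partial_\gamma X^r_{ij})'\,\partial_x\log g(y_{ij}\mid X^r_{ij};\sigma)+\zeta .$$
The derivative is taken with $(\phi_i,X_{i0},U)$ fixed. The independent standard Gaussian vector $\zeta$ serves only to leave saddle points. This statistic combines the innovation parametrization (Chib et al., 2004) with a stochastic score step (Gu and Kong, 1998).

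In both cases,
$$\frac1n\sum_i\mathbb E_{\theta,r}[T_i\mid y_i]-\gamma=\frac{G(\gamma)}{\kappa_r}\,\partial_\gamma\ell_r(\theta). \tag{1}$$
For (PD), $\kappa_r=G=1$, and (1) follows by differentiating $L_i^r$ at fixed $U$. For (QV), $\kappa_r=r$ and $G(\gamma)=2\gamma^2/(Jd)$. Indeed the path depends on $\gamma$ only through $\sqrt\gamma\,U$, whose log-density has derivative $D_r(T_i-\gamma)/(2\gamma^2)$.

### 3.2. Simulation of the latent variables

**Algorithm 1 (particle filter for individual $i$ at $(\theta,r)$).**

- *Time $0$.* Draw $\phi\sim p(\cdot\,;\beta)$, then $K$ independent states from $\pi_0(\cdot\mid\phi)$. Weight them by $g(y_{i0}\mid\cdot\,;\sigma)$.
- *Time $j=1,\dots,J$.* Each of $K$ new particles independently picks an ancestor with probability proportional to the weights. It makes $r$ Euler steps with fresh innovations and receives the weight $g(y_{ij}\mid\cdot\,;\sigma)$.
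- *Output.* Let $Z$ be the product of the $J+1$ average weights. Pick one final particle with probability proportional to its weight, and compute $R=(S_i,T_i)$ along its ancestral line. Return $w=(\log Z,R)$.

We use the unbiasedness of unnormalized particle measures (Del Moral, 2004, Proposition 7.4.1), applied on path space conditionally on $\phi$. It gives, for every $K\ge1$ and every measurable $f\ge0$,
$$\mathbb E[Zf(R)]=L_i^r(\theta)\,\mathbb E_{\theta,r}[f(S_i,T_i)\mid y_i]. \tag{2}$$

**Algorithm 2 (PMCMC step).** From the state $w=(\log Z,R)$, draw a candidate $w^c=(\log Z^c,R^c)$ by Algorithm 1. Move to $w^c$ with probability $1\wedge Z^c/Z$, and otherwise keep $w$.

This is the sampler of Andrieu et al. (2010), with the random effect proposed from its population distribution.

### 3.3. SAEM-PMCMC algorithm with grid refinement

For $z=(s,\gamma)\in\mathcal S\times\Gamma$, write $\theta(z)=(\hat\vartheta(s),\gamma)$. Fix any $K\ge1$ and $N\ge1$.

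**Algorithm 3 (SAEM-PMCMC).** Start at an index $m_0\ge1$, from $z_{m_0}\in\mathcal S\times\Gamma$, $\theta_{m_0}=\theta(z_{m_0})$ and arbitrary states $w_{i,m_0}$. At iteration $m\ge m_0$:

- *S-step.* For each $i$ independently, make $N$ PMCMC steps at $(\theta_m,r_m)$ from $w_{i,m}$. Call the result $w_{i,m+1}$.
- *SA-step.* Set $z_{m+1}=z_m+\alpha_m\big(\frac1n\sum_iR_{i,m+1}-z_m\big)$.
- *M-step.* Set $\theta_{m+1}=\theta(z_{m+1})$. The run stops if $z_{m+1}\notin\mathcal S\times\Gamma$.

Unlike Algorithm 3 of Donnet and Samson (2011), this algorithm carries the chain over from one iteration to the next. The stored pair $(Z,R)$ is never recomputed, even when the grid changes. No move between path spaces of different dimensions is therefore needed.

## 4. Convergence results for the exact likelihood

### 4.1. Stationary points

**(SAEM1)** The sequence $\alpha_m\in(0,1/2]$ is nonincreasing, $\sum\alpha_m=\infty$ and $\sum\alpha_m^2<\infty$.

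**(SAEM2)** The sequence $r_m$ consists of powers of two, is nondecreasing and tends to infinity. The ratios $\alpha_m/\alpha_{2m}$ and $r_{2m}/r_m$ are bounded.

A finite burn-in with larger steps can be absorbed into the initial state. After rounding, (SAEM2) allows both logarithmic and polynomial refinement.

Let $\Omega_0$ be the event that the run is *stable*, meaning that $(z_m)$ stays in some compact subset of $\mathcal S\times\Gamma$. Section 4.3 explains how to secure this.

**Theorem 1.** *Assume (M1), (M2$_2$) and (SAEM1-2). Almost surely on $\Omega_0$, the sequence $\ell(\theta_m)$ converges and $\partial_\vartheta\ell(\theta_m)\to0$. Moreover:*

1. *with (PD), $\operatorname{dist}(\theta_m,\mathcal L)\to0$;*
2. *with (QV) and $\sum\alpha_m/r_m=\infty$, some accumulation point of $(\theta_m)$ lies in $\mathcal L$;*
3. *with (QV) and $\sum\alpha_m/r_m<\infty$, the sequence $\gamma_m$ converges.*

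If $\gamma$ is known, its block is deleted from the algorithm and from the proof. Theorem 1 then gives the conclusion of Theorem 2 of Donnet and Samson (2011) for SAEM-PMCMC, with fixed $K$ and unbounded statistics. Item 1 extends that conclusion to an unknown $\gamma$.

### 4.2. Local maxima and the refinement threshold

**(M3)** At each point of $\mathcal L$, the matrices $\partial^2_\theta\ell$ and $\partial^2_\vartheta\ell$ are invertible.

Our main result is the following.

**Theorem 2.** *Assume (M1), (M2$_3$), (M3) and (SAEM1-2). The following statements hold almost surely on $\Omega_0$.*

1. *With (QV) and $\sum\alpha_m/r_m=\infty$, the sequence $\theta_m$ converges to a strict local maximum of the exact log-likelihood $\ell$.*
2. *With (QV) and $\sum\alpha_m/r_m<\infty$, we have $\liminf_m|\partial_\gamma\ell(\theta_m)|>0$.*
3. *With (PD), the sequence $\theta_m$ converges to a strict local maximum of $\ell$, whatever the value of $\sum\alpha_m/r_m$.*

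Suppose for instance that $\alpha_m\asymp m^{-a_1}$ and $r_m\asymp m^{a_2}$, with $1/2<a_1\le1$ and $a_2>0$. The ordinary EM update then succeeds if and only if $a_1+a_2\le1$. With the exponent $0.8$ used in the simulations of Donnet and Samson (2011), the condition is $a_2\le0.2$.

Identity (1) explains the threshold: the mean move of $\gamma_m$ is of order $\alpha_m/r_m$. Item 2 says more than that $\gamma_m$ cannot travel far. It shows that the algorithm fails even when started at the maximum likelihood estimate.

### 4.3. Stability

**Proposition 1.** *Under the assumptions of Theorem 1, let $\mathcal K_0\subset\mathcal S\times\Gamma$ be compact. Let $z^0\in\mathcal K_0$ satisfy $\ell(\theta(z^0))>\max_{z\in\partial\mathcal K_0}\ell(\theta(z))$. Start from $z_{m_0}=z^0$, with states drawn by Algorithm 1 at $(\theta(z^0),r_{m_0})$. Then the probability of staying in $\mathcal K_0$ forever tends to $1$ as $m_0\to\infty$.*

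One may therefore begin a new independent run, with $m_0$ increased by one, after each exit from $\mathcal K_0$. This device is in the spirit of Andrieu et al. (2005). Almost surely only finitely many restarts occur, so the conclusions of both theorems hold with probability one for the restarted algorithm.

Suppose that $\hat\vartheta$ is a homeomorphism, as in the Gaussian example. A suitable $\mathcal K_0$ then exists for every starting point near a strict local maximum. It exists for all starting points if $\ell$ has compact superlevel sets.

## 5. Discussion

The degeneracy described by Roberts and Stramer (2001) does not prevent SAEM from estimating the volatility in the limit of a fine grid. It slows the volatility update by a factor $r_m$, and Theorem 2 identifies exactly when this slowdown defeats the algorithm. The statistic (QV) needs no derivatives, but restricts the schedule. The statistic (PD) lifts the restriction, at the price of differentiating the Euler recursion.

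The results have limits. They concern local maxima and give no rate of convergence. Without (M3), the stationarity of the volatility under (QV) is proved only along a subsequence. We analyze one specific PMCMC sampler, and report no numerical study. Finally, our hypotheses are not weaker in every respect than those of Donnet and Samson (2011): we require regular schedules and an observation density that is smooth in the state. Log-normal random rates, which appear in their examples, are covered neither by (M2$_q$) nor by their assumption (E1).

## 6. Appendix

The set $\mathcal S\times\Gamma$ is exhausted by countably many compact convex sets. We fix one of them, $\mathcal K$, and put $\tau=\inf\{m:z_m\notin\mathcal K\}$. It suffices to prove the theorems on $\{\tau=\infty\}$, for a deterministic initial state.

Let $M$ bound the initial values of $Z$ and all values that Algorithm 1 can produce from $z\in\mathcal K$. The positive constants $c,C$ may depend on $\mathcal K$, $M$, $K$, $N$, the model and the schedules. They do not depend on $r$, $m$ or $m_0$.

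### 6.1. Euler approximation and mean field

Define
$$\bar s_r(\theta)=\frac1n\sum_i\mathbb E_{\theta,r}[S_i\mid y_i],\qquad \Sigma_r(\theta)=\frac1n\sum_i\operatorname{Cov}_{\theta,r}(S_i\mid y_i),$$
and let $\bar s,\Sigma$ be their counterparts in the exact model.

**Lemma 1.** *Under (M2$_q$), the following hold locally uniformly in $\theta$.*

1. *$X^r_{ij}$ and its $\gamma$-derivatives up to order $q$ have all moments bounded uniformly in $r$.*
2. *The functions $\ell_r$ are bounded in $C^q$, and $|\ell_r-\ell|\le Cr^{-1/2}$.*
3. *$\ell_r\to\ell$ in $C^{q-1}$, and $(\bar s_r,\Sigma_r)\to(\bar s,\Sigma)$ in $C^{q-2}$.*

*Proof.* Condition on $(\phi,X_0)$, put $A=\log\Xi(\phi)$, and interpolate $X^r$ continuously using the Brownian motion of $X$. Consider an Itô process $Y$ whose drift is bounded by $CA|Y|+f$ and whose diffusion coefficient is bounded by $C\sqrt A|Y|+f$. In these bounds $Y$ may be evaluated at the preceding grid point. Apply the Minkowski and Burkholder-Davis-Gundy inequalities to $\sup_te^{-C_1At}\|Y_t\|_{L^k}$, with $k\ge2$. For $C_1$ large, the terms in $Y$ are absorbed, and
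$$\sup_t\|Y_t\|_{L^k}\le C\,\Xi(\phi)^C\Big(\|Y_0\|_{L^k}+\sup_t\|f_t\|_{L^k}\Big).$$

This applies to $X$ and to $X^r$. It then applies inductively to the $\gamma$-derivatives of $X^r$. Indeed, the highest derivative enters its equation linearly, with coefficients $\partial_xa$ and $\partial_xb$, and the other terms are polynomials in lower derivatives with moderate coefficients. Finally it applies to $X-X^r$, with $\|f\|_{L^k}\le C(\Xi+|X_0|)^Cr^{-1/2}$. Integrating over $(\phi,X_0)$ proves item 1, and gives $\|X_{ij}-X^r_{ij}\|_{L^k}\le Cr^{-1/2}$.

Now consider $\mathbb E_\theta[f\prod_jg]$ in the Euler model, for $f=1$, $S_i$ or $S_iS_i'$. Each derivative of $p\prod_jg$ equals this product times a polynomial in moderate functions and in derivatives of $X^r$. By item 1 we may differentiate under the integral, with bounds uniform in $r$, up to order $q$ for $f=1$ and order $q-1$ otherwise. By the mean value theorem, these expectations differ from the exact ones by $O(r^{-1/2})$.

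The functions $L_i^r$ and $L_i$ are positive and continuous, so they have a common positive lower bound on compact sets. Item 2 follows, and item 3 follows from the Arzelà-Ascoli theorem. ∎

By (1), the conditional mean of $\frac1n\sum_i(S_i,T_i)-z$ at $(\theta(z),r_m)$ is $\Lambda_mh_{r_m}(z)$, where
$$h_r(z)=\big(\bar s_r(\theta(z))-s,\;G(\gamma)\,\partial_\gamma\ell_r(\theta(z))\big),\qquad\Lambda_m=\operatorname{diag}(\mathrm{Id},\kappa_{r_m}^{-1}\mathrm{Id}).$$
We write $h=\lim_rh_r$.

Let $\dot\nu$ be the Jacobian of $\nu$. Fisher's identity reads $\partial_\vartheta\ell_r=-\partial\psi+\dot\nu'\bar s_r$. The first-order condition for $\hat\vartheta(s)$ is $\partial\psi=\dot\nu's$, and differentiating it gives $\mathsf E:=\partial_s\hat\vartheta=I^{-1}\dot\nu'$. Hence $\mathsf E(\bar s_r-s)=I^{-1}\partial_\vartheta\ell_r$. With $F_r(z)=\ell_r(\theta(z))$, we obtain on $\mathcal K$
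$$\langle\partial F_{r_m},\Lambda_mh_{r_m}\rangle\ge c\big(|\partial_\vartheta\ell_{r_m}|^2+\kappa_{r_m}^{-1}|\partial_\gamma\ell_{r_m}|^2\big). \tag{3}$$

### 6.2. Estimates on the PMCMC kernel, uniform in the grid

We follow the Poisson equation method of Benveniste et al. (1990). Its constants become independent of $r$ in the rescaled norm
$$|z|_r=|s|+\sqrt{\kappa_r}\,|\gamma|.$$

Fix $i$ and $r$. On the space $\{w=(\log Z,R):Z\le M\}$, let $Q_z$ be the output law of Algorithm 1 at $(\theta(z),r)$, and let $P_z$ be the kernel of Algorithm 2. Put
$$\Pi_z=P_z^N,\qquad \pi_z(dw)=Z\,Q_z(dw)/L_i^r(\theta(z)),\qquad V_z(w)=1+|R-z|_r.$$
The kernel $P_z$ is reversible for $\pi_z$. By (2), the law of $R$ under $\pi_z$ is the conditional law of $(S_i,T_i)$ given $y_i$.

**Lemma 2.** *There is $c_0>0$ such that the following hold for all $r$ and all $z,\bar z\in\mathcal K$.*

1. *$\Pi_z(w,\cdot)\ge c_0\pi_z$, $\;Q_zV_z^4\le C$, and $\Pi_zV_z^4\le(1-c_0)V_z^4+C$.*
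2. *The equation $\hat f_z-\Pi_z\hat f_z=R-\pi_zR$ has a solution such that, with $v_z=\Pi_z\hat f_z$,*
$$|\hat f_z|_r+|v_z|_r\le CV_z,\qquad|v_z-v_{\bar z}|_r\le C|z-\bar z|_rV_z .$$

*Proof.* Use the distance $|\log Z-\log\bar Z|+|R-\bar R|_r$ between states, and the norm $|\cdot|_r$ for vector-valued functions. Put $\|f\|_V=\sup|f|/V_z$. Let $[f]$ be the supremum of the local Lipschitz constant of $f$ divided by $V_z$.

*The proposal.* Let $\mathbf u$ collect $\phi$, the initial states, all innovations and $\zeta$. Let $\mathbf a$ collect the ancestor indices and the final index. It takes $K^{KJ+1}$ values, whatever $r$ is. Then
$$Q_zf=\sum_{\mathbf a}\int f(w_z(\mathbf a,\mathbf u))\,p(\phi;\beta)\,\mathsf q_z(\mathbf a,\mathbf u)\,\mathfrak m(d\mathbf u),$$
where $\mathsf q_z\le1$ is a product of normalized weights and $\mathfrak m$ does not depend on $z$.

For fixed $\mathbf a$, each particle is an ordinary Euler path under $p\,\mathfrak m$. By Lemma 1, $V_z(w_z)$ has uniformly bounded moments of every order. For (QV) this uses the bounded moments of $\sqrt r\,(|U|^2/D_r-1)$. In particular $Q_zV_z^4\le C$.

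The $z$-derivatives of $\log(p\,\mathsf q_z)$ and of $w_z$, in directions of unit $|\cdot|_r$-norm, also have uniformly bounded moments. For (QV), note that $T_i$ does not depend on $s$ and that $\partial_\gamma T_i=|U|^2/D_r$, so the factors $\sqrt r$ cancel.

Suppose that $|z-\bar z|_r\le1$. Along the segment from $z$ to $\bar z$, the weights $V$ are comparable within a factor $2$. Differentiating along it gives
$$|Q_zf-Q_{\bar z}f|\le C(\|f\|_V+[f])\,|z-\bar z|_r. \tag{4}$$
The same bound holds for $\pi_zf=Q_z(Zf)/Q_z(Z)$, because $Z$ is bounded and Lipschitz and $L_i^r\ge c$.

*Ergodicity.* Drop the index $z$, and let $\mathsf a(w)$ be the acceptance probability. Then
$$Pf(w)=(1-\mathsf a(w))f(w)+\int(1\wedge Z^c/Z)f(w^c)\,Q(dw^c). \tag{5}$$
Since $1\wedge Z^c/Z\ge Z^c/M$, we have $\mathsf a\ge c_0$ and $P\ge c_0\pi$, where $c_0\in(0,1)$ is a lower bound for $L_i^r/M$. This gives item 1.

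The nonnegative kernel $P-c_0\pi$ maps $V+2QV/c_0$ to at most $1-c_0/2$ times itself. If $\pi f=0$, then $P^jf=(P-c_0\pi)^jf$. Therefore
$$\|P^jf\|_V\le C(1-c_0/2)^j\|f\|_V\qquad\text{when }\pi f=0. \tag{6}$$
The function $1\wedge Z^c/Z$ is $1$-Lipschitz in each of $\log Z$ and $\log Z^c$. Hence (5) gives $[Pf]\le(1-c_0)[f]+C\|f\|_V$. Together with (6), this shows that $\hat f=\sum_{j\ge0}\Pi^j(R-\pi R)$ solves the Poisson equation, and that $\|P^l\hat f\|_V+[P^l\hat f]\le C$ for $0\le l\le N$.

*Dependence on $z$.* Let $|z-\bar z|_r\le1$. Applying (4) to $w^c\mapsto(1\wedge Z^c/Z)(f(w^c)-f(w))$ gives
$$\|(P_z-P_{\bar z})f\|_V\le C(\|f\|_V+[f])\,|z-\bar z|_r.$$
We have $\Pi_z-\Pi_{\bar z}=\sum_{l<N}P_{\bar z}^{N-1-l}(P_z-P_{\bar z})P_z^l$, and
$$(\mathrm{Id}-\Pi_{\bar z})(\hat f_z-\hat f_{\bar z})=(\Pi_z-\Pi_{\bar z})\hat f_z+(\pi_{\bar z}-\pi_z)R,\qquad \pi_{\bar z}(\hat f_z-\hat f_{\bar z})=(\pi_{\bar z}-\pi_z)\hat f_z.$$
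Both right-hand sides have $V$-norm at most $C|z-\bar z|_r$; to see this for the term in $R$, replace $R$ by $R-z$. By (6), the same bound holds for $\hat f_z-\hat f_{\bar z}$. It also holds for $v_z-v_{\bar z}$, since $v_z=\hat f_z-R+\pi_zR$. If $|z-\bar z|_r>1$, the claim follows from $V_{\bar z}\le V_z+|z-\bar z|_r$. ∎

### 6.3. Decomposition of the recursion

Let $\mathcal F_m$ be generated by the states of the algorithm up to index $m$. Write $|\cdot|_m$ for $|\cdot|_{r_m}$. Let $\pi_{i,m},\hat f_{i,m},v_{i,m}$ be the objects of Lemma 2 for individual $i$ at $(z_m,r_m)$. Define $\mathcal V_m\ge1$ by
$$\mathcal V_m^4=\sum_i(1+|R_{i,m}-z_m|_m)^4.$$

**Lemma 3.** *For $m<\tau$,*
$$\tilde z_{m+1}=\tilde z_m+\alpha_m\Lambda_mh_{r_m}(z_m)+\alpha_m\xi_{m+1}+\varrho_m, \tag{7}$$
*where $\tilde z$ and $\varrho$ are adapted and $\xi$ is a martingale difference sequence. Moreover:*

1. *$\mathbb E[\mathcal V_k^4\mathbf 1_{k\le\tau}\mid\mathcal F_m]\le C\mathcal V_m^4$ for $k\ge m$;*
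2. *$\tilde z_{m_0}=z_{m_0}$, and $|\tilde z_k-z_k|_k+|z_k-z_{k-1}|_k\le C\alpha_k\mathcal V_k$ for $m_0<k\le\tau$;*
3. *$\mathbb E[|\xi_{m+1}|_m^4\mid\mathcal F_m]\le C\mathcal V_m^4$ and $|\varrho_m|_m\le C(\alpha_m^2+\varepsilon_m)\mathcal V_m^2$, where $\varepsilon_m\ge0$ is deterministic and $\sum_{k\ge m}\varepsilon_k\le C\alpha_m\log(2m)$;*
4. *$\operatorname{Var}(e'\xi_{m+1}\mid\mathcal F_m)\ge c\sum_i\operatorname{Var}_{\pi_{i,m}}(e'R)$ for every vector $e$.*

*Proof.* Assumptions (SAEM1-2) imply
$$cm^{-C}\le\alpha_m\le Cm^{-1/2},\qquad\alpha_{m-1}\le C\alpha_m,\qquad r_k/r_j\le C(1+k-j)^C\quad(k\ge j).$$

The SA-step multiplies $\mathcal V$ by at most $1+\alpha_m$, by Minkowski's inequality. The change of norm multiplies it by at most $(r_{m+1}/r_m)^{1/2}$. Lemma 2 therefore gives, for $m<\tau$,
$$\mathbb E[\mathcal V_{m+1}^4\mid\mathcal F_m]\le(1+\alpha_m)^4(r_{m+1}/r_m)^2\big((1-c_0)\mathcal V_m^4+C\big).$$
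The product of the coefficients of $\mathcal V^4$ between indices $j$ and $k$ is at most $C(1+k-j)^C(1-c_0/2)^{k-j}$. Item 1 follows by iteration.

Set $\tilde z_{m_0}=z_{m_0}$, and define
$$\xi_{m+1}=\frac1n\sum_i\big(\hat f_{i,m}(w_{i,m+1})-v_{i,m}(w_{i,m})\big),\qquad \tilde z_{m+1}=z_{m+1}+\frac{\alpha_m}n\sum_iv_{i,m}(w_{i,m+1}),$$
$$\varrho_m=\frac{\alpha_m}n\sum_iv_{i,m}(w_{i,m})-(\tilde z_m-z_m).$$
The Poisson equation gives (7). The identity
$$z_k-z_{k-1}=\frac{\alpha_{k-1}}{1-\alpha_{k-1}}\Big(\frac1n\sum_iR_{i,k}-z_k\Big)$$
and Lemma 2 give item 2. Lemma 2 also gives the bound on $\xi$.

If $r_m=r_{m-1}$, then $|(v_{i,m}-v_{i,m-1})(w_{i,m})|_m\le C\alpha_m\mathcal V_m^2$. Otherwise this quantity is at most $C\mathcal V_m$. The bound on $\varrho$ thus holds with
$$\varepsilon_{m_0}=\alpha_{m_0},\qquad\varepsilon_m=\alpha_{m-1}-\alpha_m+\alpha_m\mathbf 1_{r_m\ne r_{m-1}}\quad(m>m_0).$$
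The number of grid changes in any interval $[k,2k]$ is bounded. Hence
$$\sum_{k\ge m}\varepsilon_k\le C\sum_{l\ge0}\alpha_{2^lm}\le C\sum_{l\ge0}\min(\alpha_m,2^{-l/2})\le C\alpha_m\log(2m).$$

Finally, the individuals move independently given $\mathcal F_m$. The minorization and the Poisson equation give
$$\operatorname{Var}_{\Pi(w,\cdot)}(e'\hat f)\ge c_0\operatorname{Var}_\pi(e'\hat f)\ge\tfrac14c_0\operatorname{Var}_\pi(e'R),$$
because $\mathrm{Id}-\Pi$ has norm at most $2$ on $L^2(\pi)$. This proves item 4. ∎

We set $\xi_{m+1}=\varrho_m=0$ for $m\ge\tau$. By Lemma 3, the series $\sum(\alpha_m\xi_{m+1}+\varrho_m)$ converges almost surely. On $\{\tau=\infty\}$, we also have $\tilde z_m-z_m\to0$ and $z_{m+1}-z_m\to0$.

### 6.4. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Multiply $F_r$ and $F=\ell\circ\theta$ by a fixed smooth cutoff equal to $1$ near $\mathcal K$. The functions $F_r$ are then globally defined and bounded in $C^2$, and $\sup|F_r-F|\le Cr^{-1/2}$.

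Let $\mathcal G_m\ge0$ be the left-hand side of (3) at $z_m$. Taylor's formula and (7) give, for $m<\tau$,
$$F_{r_{m+1}}(\tilde z_{m+1})=F_{r_m}(\tilde z_m)+\alpha_m\mathcal G_m+\alpha_m\langle\partial F_{r_m}(\tilde z_m),\xi_{m+1}\rangle+\mathsf e_m, \tag{8}$$
where, by Lemma 3,
$$\mathbb E\sum_{m<\tau}|\mathsf e_m|\le C\,\mathbb E\mathcal V_{m_0}^4\sum_{m\ge m_0}(\alpha_m^2+\varepsilon_m)+Cr_{m_0}^{-1/2}. \tag{9}$$
The last term is the geometric series produced by the grid changes.

The martingale in (8) is bounded in $L^2$, and the functions $F_r$ are uniformly bounded. Hence, almost surely on $\{\tau=\infty\}$, the series $\sum\alpha_m\mathcal G_m$ is finite and $\ell(\theta_m)$ converges. By (3),
$$\sum_m\alpha_m|\partial_\vartheta\ell_{r_m}(\theta_m)|^2+\sum_m\frac{\alpha_m}{\kappa_{r_m}}|\partial_\gamma\ell_{r_m}(\theta_m)|^2<\infty. \tag{10}$$

By (7), $|z_k-z_m|\le C\sum_{j=m}^{k-1}\alpha_j+o(1)$ as $m\to\infty$, uniformly in $k\ge m$. Suppose that $|\partial_\vartheta\ell(\theta_m)|>2\delta>0$ infinitely often. Uniform continuity and Lemma 1 then give infinitely many disjoint intervals of indices on which $|\partial_\vartheta\ell_{r_k}(\theta_k)|>\delta$, each carrying a total step size bounded below. This contradicts (10), so $\partial_\vartheta\ell(\theta_m)\to0$.

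For (PD), the same argument applies to $\partial_\gamma\ell$, which proves item 1. In item 2, (10) gives $\liminf|\partial_\gamma\ell(\theta_m)|=0$, and we conclude by compactness. In item 3, the drift in the $\gamma$-component of (7) is $O(\alpha_m/r_m)$, which is summable. ∎

*Proof of Proposition 1.* Take $\mathcal K\supset\mathcal K_0$, and let $\tau_0\le\tau$ be the exit time from $\mathcal K_0$. By Lemma 2, $\mathbb E\mathcal V_{m_0}^4\le C$. Let $m_0\to\infty$. The bound (9) tends to zero. By Doob's inequality, the supremum of the martingale in (8) tends to zero in probability. By Lemma 3, so do the suprema up to time $\tau$ of $|\tilde z_m-z_m|$ and $|z_m-z_{m-1}|$.

On $\{\tau_0<\infty\}$, equation (8) therefore gives $F(z_{\tau_0})\ge F(z^0)-o_{\mathbb P}(1)$, while $z_{\tau_0}$ lies within $o_{\mathbb P}(1)$ of $\partial\mathcal K_0$. Since $F(z^0)>\max_{\partial\mathcal K_0}F$, we obtain $\mathbb P(\tau_0<\infty)\to0$. ∎

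### 6.5. Linearization at a stationary point

From now on the assumptions of Theorem 2 hold. Let $\theta^*\in\mathcal L$ be such that $z^*=(\bar s(\theta^*),\gamma^*)$ lies in $\mathcal S\times\Gamma$ and $\theta(z^*)=\theta^*$. Write $H=\partial^2_\theta\ell(\theta^*)$ and $\mathsf J=\partial h(z^*)$ in blocks, with index $2$ for $\gamma$.

**Lemma 4.** *Suppose that $\theta^*$ is not a strict local maximum, or that (QV) is used with $\sum\alpha_m/r_m<\infty$. Then one of the following cases occurs.*

- **(a)** *The matrix $A=\lim_m\Lambda_m\mathsf J$ has a left eigenvector $e$ with eigenvalue $\lambda>0$. For $z$ near $z^*$ and $r$ large, the sum over $i$ of $\operatorname{Var}_{\pi_z}(e'R)$ is at least $c$.*
- **(b)** *(QV) is used, $\sum\alpha_m/r_m=\infty$, all eigenvalues of $\mathsf J_{11}$ are negative, and $\lambda:=\mathsf J_{22}-\mathsf J_{21}\mathsf J_{11}^{-1}\mathsf J_{12}$ is positive.*
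- **(c)** *(QV) is used, $\sum\alpha_m/r_m<\infty$, and all eigenvalues of $\mathsf J_{11}$ are negative. In this case we define $\lambda$ by the formula in (b).*

*Moreover, with (QV), $c/r\le\operatorname{Var}_{\pi_z}(T_i)\le C/r$ for $z$ near $z^*$ and $r$ large.*

*Proof.* We start with the last claim. The conditional law given $y_i$ has density at most $C$ with respect to the unconditional law. Under the latter, $\sqrt r(T_i-\gamma)$ is a centered chi-square variable scaled to have variance of order one. Its second moment and its density are bounded uniformly for $r\ge2$. Both bounds persist after conditioning, and a bounded density forces a lower bound on the variance.

Next, $\partial_\vartheta\bar s=\Sigma\dot\nu$. Differentiating Fisher's identity gives $H_{11}=-I+\dot\nu'\Sigma\dot\nu$ and $H_{12}=\dot\nu'\partial_\gamma\bar s$. Consequently
$$\mathsf J_{11}+\mathrm{Id}=\Sigma\dot\nu\,\mathsf E,\qquad I^{-1}H_{11}+\mathrm{Id}=\mathsf E\,\Sigma\dot\nu,$$
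$$\mathsf E\mathsf J_{12}=I^{-1}H_{12},\qquad\mathsf J_{21}=GH_{21}\mathsf E,\qquad\mathsf J_{22}=GH_{22}.$$
Reversing a product of two matrices preserves its nonzero eigenvalues. Thus $\mathsf J_{11}$ and $I^{-1}H_{11}$ have the same eigenvalues, apart from $-1$. Factoring out $\operatorname{diag}(\mathsf E,\mathrm{Id})$ shows the same for $\mathsf J$ and $\operatorname{diag}(I^{-1},G\,\mathrm{Id})H$. Multiplying a symmetric matrix by a positive definite one keeps its eigenvalues real and preserves their signs.

With (PD), $H$ has a positive eigenvalue by (M3), and so has $A=\mathsf J$. With (QV), if $H_{11}$ has a positive eigenvalue, then so have $\mathsf J_{11}$ and $A$. In both situations let $e=(e_1,e_2)$ be a corresponding left eigenvector of $A$.

If (PD) is used and $e_2\ne0$, the variance bound in (a) comes from $\zeta$. Otherwise $e_1\ne0$ and $e_1'\mathsf J_{11}=\lambda e_1'$. Then $e_1'\Sigma\dot\nu\mathsf E=(1+\lambda)e_1'\ne0$, so $e_1'\Sigma e_1>0$. The bound follows from $\Sigma_r\to\Sigma$, together with $\operatorname{Var}(T_i)\le C/r$ in the case (QV).

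There remains (QV) with $H_{11}$ negative definite. All eigenvalues of $\mathsf J_{11}$ are then negative. From $\mathsf E\mathsf J_{11}=I^{-1}H_{11}\mathsf E$ we get
$$\lambda=G\,(H_{22}-H_{21}H_{11}^{-1}H_{12}).$$
By (M3), this number is positive unless $\theta^*$ is a strict local maximum. Hence (b) or (c) holds. ∎

### 6.6. Excluded limits

**Lemma 5.** *In each case of Lemma 4, $\mathbb P(z_m\to z^*)=0$.*

Results of this type go back to Pemantle (1990) and Brandière and Duflo (1996), whose weighted series we use below. See Qiu et al. (2026) for a recent pathwise approach. Here the Euler bias may dominate the noise, and in case (c) there need be no unstable direction. We cancel the bias by comparing two independent continuations of one run. Comparing two trajectories also appears in Jin et al. (2017), and the change of variables in Step 2 is standard for two time scales (Konda and Tsitsiklis, 2004).

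*Proof.* Suppose the contrary. Choose $\mathcal K$ with $z^*$ in its interior, such that $\mathcal E=\{\tau=\infty,\ z_m\to z^*\}$ has positive probability.

**Step 1: two continuations.** Fix $\delta\in(0,1)$. Choose a ball $\mathcal B\subset\mathcal K$ around $z^*$ on which, for large $r$, the variance bounds of Lemma 4 hold and $|\partial h_r-\mathsf J|\le\delta$. Below, constants do not depend on $\delta$, the index $m$ is large, and $o(\cdot)$ refers to $m\to\infty$.

Let $\mathcal E_m$ be the part of $\mathcal E$ on which $z_k,\tilde z_k\in\mathcal B$ for all $k\ge m$. These events increase to $\mathcal E$ almost surely. By Lévy's theorem, $\mathbb P(\mathcal E_m\mid\mathcal F_m)\to\mathbf 1_{\mathcal E}$ in $L^1$. By Lemma 3, there is $C_0$ such that $\mathbb P(m\le\tau,\mathcal V_m>C_0)\le\mathbb P(\mathcal E)/2$ for all $m$. We can therefore fix a history up to time $m$, with $\mathcal V_m\le C_0$, given which $\mathcal E_m$ has probability $1-o(1)$.

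Continue this history by two independent copies of the algorithm. All probabilities now refer to these copies. The event $\mathcal E^{(2)}$ that both realize $\mathcal E_m$ satisfies
$$\mathbb P(\mathcal E^{(2)})=1-o(1). \tag{11}$$

Let $\Delta_k$ be the difference between their values of $\tilde z_k$, so that $\Delta_m=0$. Let $\tau_1$ be the first $k\ge m$ at which $z_k$ or $\tilde z_k$ leaves $\mathcal B$ in either copy. Replacing $h_{r_k}(z_k)$ by $h_{r_k}(\tilde z_k)$ in (7) changes $\varrho_k$ by at most $C\alpha_k^2\mathcal V_k$ in the norm $|\cdot|_k$. Thus, for $k<\tau_1$,
$$\Delta_{k+1}=\Delta_k+\alpha_k\Lambda_k\big(\mathsf J\Delta_k+O(\delta|\Delta_k|)\big)+\mathsf n_k,$$
where $\mathsf n_k$ is the difference between the two terms $\alpha_k\xi_{k+1}+\varrho_k$. Set $\mathsf n_k=0$ for $k\ge\tau_1$. On $\mathcal E^{(2)}$, we have $\tau_1=\infty$ and $\Delta_k\to0$.

**Step 2: a common form.** In cases (b) and (c), let $x_k$ be the $\gamma$-component of $\Delta_k$, and let $u_k$ be its $s$-component plus $\mathsf J_{11}^{-1}\mathsf J_{12}x_k$. Put $\eta_k=\alpha_k/r_k$, $A=\lambda$ and $e=1$. Once $1/r_m\le\delta$, we have for $k<\tau_1$
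$$u_{k+1}=u_k+\alpha_k\big(\mathsf J_{11}u_k+O(\delta|\Delta_k|)\big)+\mathsf n^u_k, \tag{12}$$
$$x_{k+1}=x_k+\eta_k\big(Ax_k+\mathsf J_{21}u_k+O(\delta|\Delta_k|)\big)+\mathsf n^x_k. \tag{13}$$
In case (a), take $x_k=\Delta_k$ and $\eta_k=\alpha_k$. Then (13) holds without the term in $u$, and all terms involving $u$ or $\bar u$ below are omitted.

Put $\rho_k=\sqrt{\alpha_k\eta_k}$ and $\bar\varepsilon_k=(\alpha_k^2+\varepsilon_k)\rho_k/\alpha_k$. Lemmas 3 and 4 and equation (11) give three facts.

- $\mathsf n^u_k$ is a martingale increment of $L^4$-norm at most $C\alpha_k$, plus a remainder of $L^1$-norm at most $C(\alpha_k^2+\varepsilon_k)$.
- $\mathsf n^x_k$ is a martingale increment $\chi_k$ of $L^4$-norm at most $C\rho_k$, plus a remainder of $L^1$-norm at most $C\bar\varepsilon_k$.
- $\mathbb E(e'\chi_k)^2\ge c\rho_k^2\,\mathbb P(\tau_1>k)\ge c\rho_k^2/2$.

**Step 3: the scale of the noise.** In cases (a) and (b), choose $\mu\in(0,\lambda)$ that is not the real part of an eigenvalue of $A$. In case (c), take $\mu=1$. Define
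$$t_k=\sum_{j=m}^{k-1}\eta_j,\qquad\omega_k=e^{-\mu t_k},\qquad\|f\|=\sum_{k\ge m}\eta_k\omega_k|f_k|,\qquad\varsigma^2=\sum_{k\ge m:\ t_k\le1}\rho_k^2.$$
We claim that
$$\sum_{k\ge j}\eta_k\omega_k\le C\omega_j,\qquad\sum_{k\ge m}\omega_k\rho_k^2\le C\varsigma^2,\qquad\sum_{k\ge m}\omega_k\bar\varepsilon_k=o(\varsigma). \tag{14}$$

The first bound is a comparison with an integral. For the second, let $k_1$ be the first index with $t_{k_1}>1$; if there is none, the bound is immediate. Since $\alpha$ is nonincreasing, $\varsigma^2\ge\alpha_{k_1}$, while the terms with $k\ge k_1$ sum to at most $C\alpha_{k_1}$.

For the third, the Cauchy-Schwarz inequality gives
$$\sum_{k\ge m}\omega_k\alpha_k\rho_k\le C\varsigma\Big(\sum_{k\ge m}\alpha_k^2\Big)^{1/2}=o(\varsigma).$$
Since $\rho_k/\alpha_k$ is nonincreasing, $\sum_{k\ge m}\varepsilon_k\rho_k/\alpha_k\le C\rho_m\log(2m)$. For $m\le k\le m+c\sqrt m$ we have $t_k\le1$, and $\rho_k\ge c\rho_m$ by (SAEM2). Hence $\varsigma\ge cm^{1/4}\rho_m$, which completes the proof of (14).

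**Step 4: size of the difference.** In cases (b) and (c), define
$$\bar u_m=0,\qquad\bar u_{k+1}=(\mathrm{Id}+\alpha_k\mathsf J_{11})\bar u_k+\mathsf n_k^u.$$
In a suitable Euclidean norm, $|\mathrm{Id}+\alpha_k\mathsf J_{11}|\le1-c\alpha_k$.

Suppose that nonnegative numbers satisfy $d_m=0$ and $d_{k+1}\le(1-c\alpha_k)d_k+f_k$. Multiply by the nonincreasing weights $\omega_k/r_k$ and sum by parts. This gives $\|d\|\le C\sum_k\omega_kf_k/r_k$. We apply this inequality to three sequences: $|u_k-\bar u_k|$, the second moment of the part of $\bar u_k$ driven by the martingale increments, and the first absolute moment of its remaining part. With (14) and the Cauchy-Schwarz inequality, we obtain
$$\|u-\bar u\|\le C\delta\|\Delta\|\quad\text{on }\mathcal E^{(2)},\qquad\mathbb E\|\bar u\|\le C\varsigma. \tag{15}$$

In all three cases put $Y_k=\sum_{j=m}^{k-1}\mathsf n_j^x$. Treat its martingale part in $L^2$ and its remainder in $L^1$, and exchange the sums. Then (14) gives
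$$\mathbb E\|Y\|\le C\Big(\sum_j\omega_j\rho_j^2\Big)^{1/2}+C\sum_j\omega_j\bar\varepsilon_j\le C\varsigma. \tag{16}$$

The sequence $Y_k$ converges almost surely. On $\mathcal E^{(2)}$, the sequence $W_k=x_k-Y_k$ is therefore bounded, and it satisfies
$$W_m=0,\qquad W_{k+1}=(\mathrm{Id}+\eta_kA)W_k+\eta_kf_k,\qquad|f_k|\le C(|Y_k|+|u_k|+\delta|\Delta_k|).$$
We show that $\|W\|\le C\|f\|$. In case (c), $t_k\le1$ for all $k$, and Gronwall's lemma suffices.

In cases (a) and (b), $t_k\to\infty$. Split $W$ along the spectral subspaces of $A$ with real parts below and above $\mu$. Solve the first part forward from $m$. Solve the second backward from infinity, which is legitimate because $W$ is bounded. For some $\mu_-<\mu<\mu_+$, this gives
$$|W_k|\le C\sum_{j<k}\eta_je^{\mu_-(t_k-t_j)}|f_j|+C\sum_{j\ge k}\eta_je^{-\mu_+(t_j-t_k)}|f_j|.$$
Multiplying by $\eta_k\omega_k$ and summing yields $\|W\|\le C\|f\|$.

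Hence $\|\Delta\|\le C(\|Y\|+\|\bar u\|)+C\delta\|\Delta\|$ on $\mathcal E^{(2)}$. On this event $\|\Delta\|$ is finite, because $\Delta$ is bounded. For $\delta$ small we conclude that
$$\|\Delta\|\le C(\|Y\|+\|\bar u\|)\quad\text{on }\mathcal E^{(2)}. \tag{17}$$

**Step 5: the noise cannot be compensated.** Let $\varpi_k=\prod_{j=m}^k(1+\lambda\eta_j)^{-1}$. Then $0<\varpi_k\le C\omega_k$, and $\varpi_k\ge c$ when $t_k\le1$. Multiply (13) by $\varpi_ke'$ and sum over $k$. The terms in $x$ telescope. Since $x_m=0$ and $x_k\to0$, we obtain on $\mathcal E^{(2)}$
$$0=\mathcal M+\sum_k\varpi_ke'(\mathsf n_k^x-\chi_k)+\sum_k\varpi_k\eta_k\mathsf J_{21}\bar u_k+O(\delta\|\Delta\|),\qquad\mathcal M=\sum_k\varpi_ke'\chi_k. \tag{18}$$
Here (15) was used to replace $u$ by $\bar u$.

By (14), the first sum after $\mathcal M$ has $L^1$-norm $o(\varsigma)$. The second equals $\sum_j\mathsf C_j\mathsf n^u_j$, with deterministic coefficients satisfying
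$$|\mathsf C_j|\le C\sum_{k>j}\frac{\omega_k}{r_k}\,\alpha_k\prod_{j<l<k}(1-c\alpha_l)\le C\,\frac{\omega_j}{r_j}.$$
The exchange of sums is justified because $\sum_j(\omega_j/r_j)\,\mathbb E|\mathsf n_j^u|<\infty$. By (14), this second sum has $L^1$-norm at most $Cr_m^{-1/2}\varsigma+o(\varsigma)=o(\varsigma)$.

By (15)–(18), $|\mathcal M|$ is bounded on $\mathcal E^{(2)}$ by a nonnegative random variable of mean at most $(C\delta+o(1))\varsigma$.

On the other hand, $\mathbb E\mathcal M^2\ge c\varsigma^2$ by Step 2. The Burkholder and Minkowski inequalities give $\mathbb E\mathcal M^4\le C(\sum_k\varpi_k^2\rho_k^2)^2\le C\varsigma^4$. By the Paley-Zygmund inequality, $\mathbb P(|\mathcal M|\ge c_1\varsigma)\ge c_1$ for some $c_1>0$ independent of $\delta$ and $m$. Markov's inequality now yields
$$\mathbb P(\mathcal E^{(2)})\le1-c_1+C\delta+o(1).$$
For $\delta$ small, this contradicts (11). ∎

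### 6.7. Proof of Theorem 2

Work on $\{\tau=\infty\}$, outside a null set. The set $\mathcal A$ of accumulation points of $(\theta_m)$ is compact. It is connected because $\theta_{m+1}-\theta_m\to0$. By Theorem 1, $\ell$ is constant and $\partial_\vartheta\ell=0$ on $\mathcal A$. By (M3), the set $\mathcal L$ is discrete, hence countable.

We first show that if $\mathcal A$ contains a point $\theta^*\in\mathcal L$, then $\mathcal A=\{\theta^*\}$. For (PD), this follows from $\mathcal A\subset\mathcal L$. For (QV), the implicit function theorem describes $\{\partial_\vartheta\ell=0\}$ near $\theta^*$ as a curve $(\vartheta(\gamma),\gamma)$. Along this curve, $\ell$ has first derivative zero at $\gamma^*$ and second derivative $H_{22}-H_{21}H_{11}^{-1}H_{12}\ne0$. Thus $\theta^*$ is isolated in $\mathcal A$, and connectedness gives the claim.

In this situation, put $s^*=\bar s(\theta^*)$. The $s$-component of (7) reads
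$$\tilde s_{m+1}-s^*=(1-\alpha_m)(\tilde s_m-s^*)+o(\alpha_m)+\mathsf n_m,$$
where now $\mathsf n_m$ is the $s$-component of $\alpha_m\xi_{m+1}+\varrho_m$, so that $\sum\mathsf n_m$ converges. Adding the tail $\sum_{k\ge m}\mathsf n_k$ to $\tilde s_m$ removes the last term. Since $\sum\alpha_m=\infty$, we get $s_m\to s^*$. Hence $z_m\to z^*=(s^*,\gamma^*)\in\mathcal K$, and $\theta(z^*)=\theta^*$.

In items 1 and 3, Theorem 1 shows that $\mathcal A$ meets $\mathcal L$, so $\theta_m$ converges to a stationary point. By Lemmas 4 and 5 and the countability of $\mathcal L$, this point is almost surely a strict local maximum.

In item 2, the same lemmas exclude every point of $\mathcal L$, so $\mathcal A\cap\mathcal L=\emptyset$ almost surely. Since $\partial_\vartheta\ell$ vanishes on the compact set $\mathcal A$, the function $|\partial_\gamma\ell|$ has a positive minimum there. This gives $\liminf_m|\partial_\gamma\ell(\theta_m)|>0$. ∎
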